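# THE "TWO-ARMED BANDIT" PROBLEM WITH TRIALS IN BATCHES

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Feldman's two-armed bandit is studied when the trials are made in $N$ batches of size $m$, and the results of a batch are seen only after it is complete. A batch may be divided between the two experiments. Let $\pi^*$ be the procedure which gives each whole batch to the experiment more likely to be correct. The main result is that $\pi^*$ minimizes the expected number of mistakes, for all pairs of densities and all priors, exactly when $m=1$, or $N=1$, or $m=2$ and $N$ is $2$ or $\infty$. With infinitely many batches and any geometric discount, the condition is $m\le 2$. The proof for pairs rests on the fact that the infinite-horizon risk, suitably normalized, is a positive definite function of the log odds. For binomial experiments with success probabilities strictly between 0 and 1, and $N\ge2$, $\pi^*$ is optimal for every batch size if and only if the two probabilities sum to one.

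**1. Introduction.** Two treatments are available. The laws of the response to the better one and to the worse one are known, but it is not known which treatment is which. Feldman [5] proved that if patients come one at a time, each should receive the treatment which is currently more likely to be the better. Suppose instead that two patients must be treated at once. Should they receive the same treatment? At even odds it costs nothing to try one of each, and it is tempting to think that more is learned by doing so. The same question can be asked for three or more patients.

We work under the following conditions.

(i) $A$ and $B$ are experiments on a common sample space, and $p_1,p_2$ are the densities, with respect to a measure $\lambda$, of two distinct distributions.

(ii) Under $H_A$ the densities of $(A,B)$ are $(p_1,p_2)$, and under $H_B$ they are $(p_2,p_1)$. The prior probability of $H_A$ is $\xi$.

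(iii) There are $N\le\infty$ batches of $m$ trials. Before each batch we choose, from the results of earlier batches, how many of its trials are made on $A$. The rest are made on $B$. Observations are independent given the hypothesis and the choices.

(iv) A mistake is a trial on the experiment with density $p_2$. If $M_n$ is the number of mistakes in batch $n$, the risk is $E\sum_{n=1}^N\beta^{n-1}M_n$, where $0<\beta\le1$.

A batch which uses both experiments is called *split*. The procedure $\pi^*$ gives the whole batch to $A$ if the current probability of $H_A$ is at least $\frac12$, and to $B$ otherwise. We call it *optimal* if it minimizes the risk for every $\xi$.

For $m=1$ and $\beta=1$, the optimality of $\pi^*$ was conjectured in the binomial case by Bradt, Johnson and Karlin [1], and proved for all densities and all $N\le\infty$ in [5]. It has been extended to many arms, one of them exceptional, by Rodman [12], and to general utilities by Chen, Lin and Zhang [3]. Kelley [9] and Keener [8] treated two hypotheses which are not mirror images. All these papers take one observation at a time. For trials in stages there are structural results on Bayes designs (Cheng and Berry [4]), minimax computations for normal responses (Kolnogorov [10]), and bounds on the order of the regret (Perchet, Rigollet, Chassang and Snowberg [11]). Whether Feldman's exact solution survives batching does not seem to have been considered.

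We shall prove the following.

(a) If $m=2$ and $N=\infty$, then $\pi^*$ is optimal for all densities and all $\beta$. At even odds, one trial on each experiment is strictly worse than two on the same one, unless the experiments are equally informative in the sense of Section 2.

(b) If $m=2$ and $\beta=1$, then $\pi^*$ is optimal for all densities when $N=2$. There is a pair of three-point distributions for which it is not optimal for any finite $N\ge3$.

(c) For each $m\ge3$ there is a binomial pair for which $\pi^*$ is not optimal for any $N\ge2$, finite or infinite, and any $\beta$.

By (b), statement (a) cannot be reached as in [5], through the optimality of $\pi^*$ for finite $N$. We use instead a Wiener–Hopf factorization of the risk. Fluctuation theory was brought into this problem by Keener [8], who expressed the optimal threshold in terms of ladder variables, and the factorization itself is classical ([6], Chapter XVIII). What we exploit is that, under (ii), the factors which enter the risk are complex conjugates. The last step is the Fourier argument behind the inequality $E|X+Y|\ge E|X-Y|$ for independent, identically distributed variables; see Buja, Logan, Reeds and Shepp [2].

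The risk is computed in Section 2. Statements (a), (b) and (c) are proved in Sections 3, 4 and 5.

**2. Computation of the risk.** We use the normalization of [5], Section 4. Put
$$x=\log\frac{\xi}{1-\xi},\qquad s(\xi)=[\xi(1-\xi)]^{1/2},\qquad k(x)=e^{-|x|/2}.$$
If $R(\xi)=s(\xi)g(x)$ for $0<\xi<1$ and $R(0)=R(1)=0$, we call $g$ the normalized form of $R$.

Let $\mu$ be the distribution of $u=\log(p_1/p_2)$ under the measure $(p_1p_2)^{1/2}d\lambda$. Its total mass and its transform are
$$\rho=\int(p_1p_2)^{1/2}\,d\lambda<1,\qquad \psi(t)=\int e^{itu}\mu(du).$$
For a finite signed measure $V$ on the line, $\bar V$ denotes its reflection in the origin, and
$$Vg(x)=\int g(x+u)\,V(du).$$
Products, powers and exponentials of measures are taken under convolution, so that $V(V'g)=(VV')g$.

A trial on $A$ moves $x$ to $x+u$, and a trial on $B$ moves it to $x-u$. In either case, if $\xi'$ is the posterior probability, the predictive density of the observation multiplied by $s(\xi')$ equals $s(\xi)(p_1p_2)^{1/2}$. Therefore, for bounded $g$,
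$$ER(\xi')=s(\xi)\,\mu g(x)\ \text{ after a trial on }A,\qquad ER(\xi')=s(\xi)\,\bar\mu g(x)\ \text{ after a trial on }B.\tag{1}$$
This does not require $p_1$ and $p_2$ to have the same support, because $R$ vanishes at 0 and 1.

The probabilities of a mistake on $A$ and on $B$ are $s(\xi)e^{-x/2}$ and $s(\xi)e^{x/2}$. Hence a batch with $i$ trials on $A$, followed by a procedure with normalized risk $g$, has normalized risk
$$Q_ig(x)=ie^{-x/2}+(m-i)e^{x/2}+\beta\mu^i\bar\mu^{\,m-i}g(x).\tag{2}$$
If $\mu=\bar\mu$, we call the experiments *equally informative*. The last term of (2) then does not depend on $i$, and $\pi^*$ is optimal for all $m$, $N$ and $\beta$.

Let $f_n$ be the normalized risk of $\pi^*$ for $n$ batches, with $f_0=0$. By induction $f_n$ is even, and
$$f_n(x)=mk(x)+\beta(\mu^mf_{n-1})(|x|).\tag{3}$$
The right side is a contraction in the supremum norm, with constant $\beta\rho^m$. So $f_n$ increases to a function $f=f_\infty$, which is the normalized risk of $\pi^*$ for $N=\infty$. It is the only bounded even function satisfying
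$$f(x)-\beta\mu^mf(x)=me^{-x/2},\qquad x\ge0.\tag{4}$$
Also, for $1\le n\le\infty$,
$$0\le f_n-mk\le \frac{m\rho^m}{1-\rho^m},\qquad f_n\le\frac m{1-\rho^m}.\tag{5}$$

We use one result of [5], its Theorem 2.1: for $m=1$, $\beta=1$ and finite $N$, $\pi^*$ is optimal for any two densities. Applied to the $m$-fold product densities, it shows that $\pi^*$ is best among procedures which never split. This extends to every $\beta$ and to $N=\infty$, since the loss in (iv) is a nonnegative combination, or an increasing limit, of the sums $M_1+\cdots+M_n$. Thus
$$f_n=\min(Q_0f_{n-1},Q_mf_{n-1}),\qquad f=\min(Q_0f,Q_mf).\tag{6}$$
It remains to decide whether splitting helps.

LEMMA 2.1. *If $N$ is finite and $Q_if_{n-1}\ge f_n$ for all $i$ and all $n\le N$, then $\pi^*$ is optimal. If $Q_if\ge f$ for all $i$, then every procedure satisfies*
$$E\sum_{j=1}^n\beta^{j-1}M_j\ \ge\ s(\xi)\Big[f(x)-\frac{m\rho^{mn}}{1-\rho^m}\Big],\qquad n\ge0,\tag{7}$$
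*and so $\pi^*$ is optimal for $N=\infty$.*

PROOF. The first assertion is backward induction. For the second, put $R(\xi)=s(\xi)f(x)$. The hypothesis says that $R$ is at most the expected loss in one batch plus $\beta$ times the expectation of $R$ after the batch, whatever the allocation. Iterating $n$ times leaves the remainder $\beta^nER(\xi_n)$, where $\xi_n$ is the posterior probability after $n$ batches. By (1) with $g=1$, every procedure has $Es(\xi_n)=\rho^{mn}s(\xi)$. Now (5) gives (7). ∎

LEMMA 2.2. *Suppose that $\mu$ has an atom at $-a<0$, and that $Q_if_{n-1}(0)<f_n(0)$ for some $i$ and some finite $n$. Then $\pi^*$ is not optimal for any finite $N\ge n$.*

PROOF. Start at $x=(N-n)ma$. With positive probability each of the first $(N-n)m$ trials gives $u=-a$. On this event $\pi^*$ stays with $A$ and arrives at $x=0$ with $n$ batches left. Using allocation $i$ at that point lowers the risk. ∎

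We now solve (4). Define the finite measure
$$L=\sum_{n\ge1}\frac{\beta^n}{n}\mu^{mn}.$$
Let $L_-$ and $L_+$ be its restrictions to $(-\infty,0)$ and $[0,\infty)$. Put
$$U=\exp L_-,\qquad K=\exp\Big\{\int e^{-u/2}L_+(du)-\int e^{u/2}L_-(du)\Big\}.$$
Then $U$ is a finite positive measure on $(-\infty,0]$, and $0<K<\infty$. Finally, let $\nu(dt)=dt/[2\pi(t^2+\frac14)]$. This is the Cauchy distribution for which $k(x)=\int e^{itx}\nu(dt)$.

THEOREM 2.1. *For all densities, all $m$ and all $0<\beta\le1$,*
$$f=mK\,U\bar Uk.\tag{8}$$
*Consequently*
$$f(x)=\int e^{itx}\sigma(dt),\qquad \sigma(dt)=mK\exp\Big\{2\int\cos(tu)\,L_-(du)\Big\}\,\nu(dt),\tag{9}$$
*where $\sigma$ is a finite symmetric measure with a strictly positive density.*

PROOF. The function $h=U\bar Uk$ is bounded and even. Write $\delta_y$ for the unit mass at $y$. Since $\beta\mu^m$ has mass less than one, $\delta_0-\beta\mu^m=\exp(-L_--L_+)$. Hence
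$$h-\beta\mu^mh=Wk,\qquad W=\exp(\bar L_--L_+).$$
The signed measure $W$ is carried by $[0,\infty)$. For $x\ge0$, therefore,
$$Wk(x)=e^{-x/2}\int e^{-u/2}W(du)=e^{-x/2}/K.$$
The last equality holds because $V\mapsto\int e^{-u/2}V(du)$ is bounded and multiplicative on measures carried by $[0,\infty)$. Thus $mKh$ satisfies (4), which proves (8).

The transform of $U\bar U$ is the squared modulus of the transform of $U$. This is the exponential factor in (9), and (9) follows. ∎

**3. Pairs, infinite case.** Let $m=2$, and put
$$\gamma=2\beta\int[\operatorname{Im}\psi(t)]^2\,\sigma(dt).$$
Since $\psi$ is continuous and $\sigma$ has a positive density, $\gamma=0$ if and only if $\mu=\bar\mu$.

THEOREM 3.1. *Let $m=2$ and $N=\infty$. For all densities and all $0<\beta\le1$, the procedure $\pi^*$ is optimal. For $0<\xi<1$, splitting the first batch and then following $\pi^*$ raises the risk by at least*
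$$1-(2-\gamma)[\xi(1-\xi)]^{1/2},\tag{10}$$
*with equality at $\xi=\frac12$. In particular, a split is strictly worse unless $\xi=\frac12$ and the experiments are equally informative.*

PROOF. Let $g=f-\beta\mu\bar\mu f$. By (2),
$$Q_1f(x)-f(x)=2\cosh(x/2)-g(x).$$
By (9),
$$g(x)=\int\cos(tx)\,[1-\beta|\psi(t)|^2]\,\sigma(dt).$$
The bracket is positive, so $g(x)\le g(0)$ for every $x$.

Equation (4) at $x=0$ reads
$$\int[1-\beta\operatorname{Re}(\psi^2)]\,d\sigma=2.$$
Since $|\psi|^2=\operatorname{Re}(\psi^2)+2(\operatorname{Im}\psi)^2$, it follows that $g(0)=2-\gamma$. Therefore
$$Q_1f(x)-f(x)\ \ge\ 2\cosh(x/2)-2+\gamma\ \ge\ 0,\tag{11}$$
with equality in the first inequality at $x=0$. Together with (6) and Lemma 2.1, this proves optimality. Multiplying (11) by $s(\xi)=1/[2\cosh(x/2)]$ gives (10). ∎

COROLLARY 3.1. *Let $N=\infty$.*

(a) *If $m=2$, then $\pi^*$ remains optimal when the weights $\beta^{n-1}$ are replaced by $\int\beta^{n-1}F(d\beta)$, for any probability measure $F$ on $(0,1]$. The weights $1/n$ are an example.*

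(b) *If $m$ is even, then $\pi^*$ is optimal among procedures in which every batch is either unsplit or divided equally.*

PROOF. For (a), the same procedure is optimal for each $\beta$, so we may integrate over $\beta$. For (b), regard $m/2$ trials on one experiment as a single trial, and apply Theorem 3.1 to the product densities. ∎

**4. Pairs, finite case.** Again let $m=2$. The argument of Section 3 has a counterpart for two batches, but the conclusion is false for three or more.

THEOREM 4.1. *If $m=2$ and $N=2$, then $\pi^*$ is optimal for all densities and all $\beta$.*

PROOF. The condition of Lemma 2.1 is clear for $n=1$. For $n=2$, by (6) and symmetry, we need only show that $Q_1f_1\ge Q_2f_1$ on $x\ge0$. Since $f_1=2k$,
$$Q_1f_1(x)-Q_2f_1(x)=2\sinh(x/2)+2\beta\int\operatorname{Re}\big[e^{itx}(|\psi|^2-\psi^2)\big]\,\nu(dt).$$
The integrand is at least $|\psi|^2(\cos tx-1)$, and hence at least $\cos tx-1$. The right side is therefore at least
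$$2\sinh(x/2)+2(e^{-x/2}-1)=2\cosh(x/2)-2\ge0.\qquad∎$$

THEOREM 4.2. *Let $m=2$ and $\beta=1$. There is a pair of distributions on three points for which $\pi^*$ is not optimal for any finite $N\ge3$.*

PROOF. Let $\kappa=e^{-a}$, with $a>0$ small, and take
$$p_1=\big(0.9\,\kappa,\ \ 0.1\,\kappa^{-3},\ \ 1-0.9\,\kappa-0.1\,\kappa^{-3}\big),\qquad p_2=(0.9,\ \ 0.1,\ \ 0).$$
The last entry of $p_1$ is positive for small $a$. Here $\mu=q\delta_{-a}+p\delta_{3a}$, with $q=0.9\,\kappa^{1/2}$ and $p=0.1\,\kappa^{-3/2}$. Thus
$$\mu^2=q^2\delta_{-2a}+2pq\,\delta_{2a}+p^2\delta_{6a},\qquad \mu\bar\mu=(p^2+q^2)\delta_0+pq(\delta_{4a}+\delta_{-4a}).$$
We have $k(2aj)=\kappa^{|j|}$ and $q^2\kappa^{-1}+2pq\kappa+p^2\kappa^3=1$. So (3) gives
$$f_2(2aj)=4\kappa^j\quad(j=1,2,\dots),\qquad f_2(0)=4-2q^2(\kappa^{-1}-\kappa).$$
Consequently
$$\begin{aligned}Q_1f_2(0)-f_3(0)&=(p^2+q^2)f_2(0)+2pq\,f_2(4a)-(q^2+2pq)f_2(2a)-p^2f_2(6a)\\
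&=4(1-\kappa)\Big[q^2-2pq\kappa+p^2(1+\kappa+\kappa^2)-\frac{1+\kappa}{2\kappa}\,q^2(p^2+q^2)\Big].\end{aligned}$$
As $\kappa\uparrow1$, the bracket tends to
$$0.81-0.18+0.03-(0.81)(0.82)=-0.0042.$$
Hence, for small $a$, splitting the first of three batches at $\xi=\frac12$ improves on $\pi^*$. Lemma 2.2 completes the proof. ∎

Theorem 3.1 shows that such a gain is an end effect.

COROLLARY 4.1. *Let $m=2$ and $\beta=1$, and let $N$ be finite. The risk of $\pi^*$ exceeds the minimum by at most $\rho^{2N}/(1-\rho^2)$. A split is never optimal when $n$ batches remain and $2\rho^{2n}/(1-\rho^2)<\gamma$.*

PROOF. Let $f_n^\circ$ be the normalized minimum risk for $n$ batches. By (7),
$$f-\frac{2\rho^{2n}}{1-\rho^2}\le f_n^\circ\le f_n\le f.$$
Since $s(\xi)\le\frac12$, the first assertion follows. For the second, (11) gives
$$Q_1f^\circ_{n-1}\ \ge\ f+\gamma-\frac{2\rho^{2n}}{1-\rho^2}\ >\ f\ \ge\ f_n^\circ.$$
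At $\xi=0$ or $1$ a split is plainly worse. ∎

The example in Theorem 4.2 has three outcomes. We have not determined whether $\pi^*$ is optimal for binomial experiments in pairs for every finite $N$.

**5. Larger batches.** For $m\ge3$, binomial experiments already give counterexamples. Let the success probabilities satisfy $0<p_2<p_1<1$, let $q_i=1-p_i$, and put
$$c_1=\log\frac{p_1}{p_2},\quad c_2=\log\frac{q_2}{q_1},\quad c=c_1+c_2,\quad p=(p_1p_2)^{1/2},\quad q=(q_1q_2)^{1/2}.$$
Then $\mu=p\delta_{c_1}+q\delta_{-c_2}$. The conditions $c_1=c_2$, $p_1+p_2=1$ and $\mu=\bar\mu$ are equivalent.

We compare $\pi^*$ at $\xi=\frac12$ with the procedure which moves one trial of the first batch to $B$. By (2), for any bounded $g$,
$$Q_mg(0)-Q_{m-1}g(0)=\beta\mu^{m-1}(\mu-\bar\mu)g(0).\tag{12}$$
Define
$$v=k-\mu k,\qquad D=\mu^{m-1}(\mu-\bar\mu)k.$$

LEMMA 5.1. *The function $v$ is continuous, positive on $(-c_1,c_2)$, and zero elsewhere. Moreover*
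$$D(x)=\sum_{j=0}^{m-1}b_j\,[v(-x-y_j)-v(x+y_j)],\tag{13}$$
*where $y_j=jc-(m-1)c_2$ and $b_j=\binom{m-1}{j}p^jq^{m-1-j}$.*

PROOF. The operator $\mu$ fixes both $e^{y/2}$ and $e^{-y/2}$, and $k$ is the smaller of the two. So $\mu k(y)\le k(y)$, with strict inequality exactly when $y-c_2<0<y+c_1$. Since $k$ is even, $(\mu-\bar\mu)k(y)=v(-y)-v(y)$. Finally, $\mu^{m-1}=\sum_j b_j\delta_{y_j}$. ∎

THEOREM 5.1. *Suppose that $p_1+p_2\ne1$ and that $J=mc_2/c$ is an integer. Then $\pi^*$ is not optimal for any $2\le N\le\infty$ and any $\beta$. For each $m\ge3$ these conditions hold with*
$$p_1=\frac{2^{m-1}}{2^m-1},\qquad p_2=\frac1{2^m-1}.\tag{14}$$

PROOF. We have $1\le J\le m-1$ and $y_j=(j-J)c+c_2$. The function $v$ vanishes on $c_2+c\mathbb Z$, so (13) gives $D\ge0$ on $c\mathbb Z$. Since $y_J=c_2$ and $y_{J-1}=-c_1$, it also gives
$$D(0)\ge b_Jv(-c_2)+b_{J-1}v(c_1)>0.$$
Indeed, the first term is positive if $c_2<c_1$, and the second is positive if $c_1<c_2$.

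Taking $g=f_1=mk$ in (12), we see that $Q_{m-1}f_1(0)<f_2(0)$. By Lemma 2.2, this settles every finite $N\ge2$.

For $N=\infty$, note that $\mu^m$ is carried by $c\mathbb Z$. So are $L$ and $U$, and $U\{0\}=1$. By (8),
$$f(x)=\sum_{j\in\mathbb Z}w_jk(x+jc),$$
where the $w_j$ are nonnegative and summable, and $w_0>0$. Then (12) gives
$$f(0)-Q_{m-1}f(0)=\beta\sum_jw_jD(jc)>0.$$

Lastly, under (14) we have $c_1=(m-1)\log2$ and $c_2=\log2$. Thus $J=1$, and $c_1\ne c_2$ when $m\ge3$. ∎

In these cases the last trial of an unsplit batch has no value as information. Either outcome leaves the posterior probability within one interval on which the future risk is linear. A trial on the other experiment can carry it across a corner.

EXAMPLE. Take $m=3$, $p_1=\frac47$, $p_2=\frac17$ and $\xi=\frac12$. After three trials on $A$, the hypothesis with the higher posterior probability is false with probability $77/343$. After two trials on $A$ and one on $B$, this probability is $65/343$. The expected number of mistakes in the first batch is $\frac32$ either way.

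The arithmetic condition of Theorem 5.1 need only hold approximately when $m$ is large.

THEOREM 5.2. *Let $0<p_2<p_1<1$, and fix $\beta$ and $2\le N\le\infty$. Then $\pi^*$ is optimal for every batch size if and only if $p_1+p_2=1$. If $p_1+p_2\ne1$, it can be improved at $\xi=\frac12$ for infinitely many $m$.*

PROOF. If $p_1+p_2=1$, the experiments are equally informative. Suppose then that $p_1+p_2\neq1$, and let $\alpha=c_2/c$. By Dirichlet's approximation theorem, there is a sequence $m\to\infty$, with integers $J=J(m)$, along which $Jc-mc_2\to0$. All limits below are taken along this sequence.

We have $y_J\to c_2$ and $y_{J-1}\to-c_1$. So $v(y_J)$ and $v(y_{J-1})$ tend to zero, and eventually $v(y_j)=0$ for every other $j$. One of $v(-y_J)$ and $v(-y_{J-1})$ has a positive limit. Also
$$\frac{b_{J-1}}{b_J}=\frac{Jq}{(m-J)p}\to\frac{\alpha q}{(1-\alpha)p}\in(0,\infty).$$
It follows from (13) that $\liminf D(0)/b_J>0$. By Stirling's formula,
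$$b_J^{1/m}\to\theta=(p/\alpha)^\alpha\,[q/(1-\alpha)]^{1-\alpha}.$$

We claim that $\theta>\rho^2$. Let $\phi(z)=pe^{zc_1}+qe^{-zc_2}$. Since $\alpha c_1=(1-\alpha)c_2$, the inequality of the arithmetic and geometric means gives $\theta=\min_z\phi(z)$. The function $\phi$ is strictly convex, and $\phi(\pm\frac12)=1$. Its minimizer $z_0$ therefore lies in $(-\frac12,\frac12)$, and $\phi(-z_0)<1$. By the Schwarz inequality,
$$\rho^2=\phi(0)^2\le\phi(z_0)\phi(-z_0)<\theta.$$

Now apply (12) to $g=f_{N-1}$, meaning $g=f$ if $N=\infty$. By (5),
$$f_N(0)-Q_{m-1}g(0)\ \ge\ \beta m\Big[D(0)-\frac{\rho^{2m}}{1-\rho^m}\Big].$$
Since $\theta>\rho^2$, this is positive for all large $m$ in the sequence. ∎

We can now collect the results.

THEOREM 5.3. *For $\beta=1$, the procedure $\pi^*$ is optimal for every pair of densities if and only if*
$$m=1,\qquad\text{or}\qquad N=1,\qquad\text{or}\qquad m=2\ \text{ and }\ N\in\{2,\infty\}.$$
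*For $N=\infty$ and any fixed $0<\beta\le1$, it is optimal for every pair of densities if and only if $m\le2$.*

PROOF. The case $m=1$ is Feldman's theorem, and $N=1$ is immediate from (2). For $m=2$, use Theorems 3.1, 4.1 and 4.2. For $m\ge3$, use Theorem 5.1. ∎

**6. Acknowledgment of sources.** The normalization in Section 2 and the invariance of $Es(\xi_n)$ under the choice of procedure come from Sections 3 and 4 of [5]. The counterexamples (14) belong to the family $c_1=kc_2$, $k$ an integer, whose risk for single trials is computed there. The only result of [5] used without proof is its Theorem 2.1, as stated before (6).
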